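# Limits of vanishing log-barrier feedback for GNE seeking with passive agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient feedback with a log-barrier of constant weight keeps passive agents feasible and stabilizes an approximate generalized Nash equilibrium (GNE). We determine when a weight $\rho(t)\to0$, fixed in advance, makes this full-information feedback exact for the whole class of nonlinear passive agents considered by Romano and Pavel. The actions converge to the variational GNE in all strictly monotone games if and only if $\int_0^\infty\rho<\infty$. For nonincreasing $\rho$, the states converge in all strongly monotone games if and only if $\int_0^\infty\rho=\infty$. No schedule, monotone or not, makes the states converge in all strictly monotone games. The main step is a counterexample. For each nonintegrable schedule we construct a smooth two-player potential game, lossless observable agents, and a feasible trajectory whose state escapes to infinity and whose actions have no limit.

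## I. Introduction

When the players of a game are physical systems, their shared constraints often have to hold during the transient. Primal-dual GNE seeking methods, including those for multi-integrator and passive dynamics [2], [3], enforce them only in the limit. Romano and Pavel [1] obtained feasibility at all times by adding a log-barrier of weight $\rho$ to the costs. For strictly monotone games with $p$ constraints and a class of equilibrium-independent passive agents, their feedback stabilizes a $p\rho$-GNE. They proposed removing this error with a time-varying penalty.

Exact and safe methods have appeared since. Meng, Li and Pavel [4] use control barrier functions for integrators and multi-integrators in strongly monotone games with affine constraints. They also report a later refinement of the penalty method with exact convergence (reference 29 in [4]). We have not been able to consult that refinement, and we claim no priority for the fact that a barrier method can be exact under suitable hypotheses.

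In this paper we ask which schedules $\rho(t)\to0$ work on the entire class of [1]. For integrators, every schedule does. Internal dynamics create two opposite obstructions. If the barrier vanishes quickly, it pins the action against an active constraint before the internal oscillations have been damped. If it vanishes slowly, a lossless agent can extract unlimited energy from the motion of the central path.

*Contributions.* For the full-information feedback and the agent class of [1], we prove the following.

1. The actions converge in all strictly monotone games exactly when $\rho$ is integrable (Theorem 1). In particular, slowing the schedule down cannot restore convergence on this class.
2. For nonincreasing $\rho$, the states converge in all strongly monotone games exactly when $\rho$ is not integrable (Theorem 2). With such a schedule, the action error in these games is not integrable whenever a constraint is active at the equilibrium (Corollary 1).
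3. No schedule gives convergence of the states under the hypotheses of [1, Thm. 1] (Theorem 3).

Several ingredients have precedents. Tracking a path of finite length under a slow parametrization goes back to Attouch and Cominetti [5]; see also [6]. The sufficiency proof of Theorem 2 starts from that idea. Oscillating central paths of smooth convex programs are constructed in [7], [8]. Gaining energy by switching between orbits of a horseshoe is the mechanism of [9], [10], and we encode the switches by the anti-integrable method of [11]. Lossless systems can approximate active ones on finite intervals [12]. Our counterexample needs an exact realization on an infinite interval, with a strongly convex storage function and observability at every equilibrium.

Section II gives the background and Section III states the problem. Sections IV and V treat the actions and the states. Three technical proofs are in the Appendix.

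*Notations.* $\|\cdot\|$ is the Euclidean norm, $\int\rho$ means $\int_0^\infty\rho(t)\,dt$, and $C$ is a constant that may change between lines. We identify $\mathbb R^2$ with $\mathbb C$, so a planar Hamiltonian system reads $\dot z=\mathrm i\nabla_zH$.

## II. Background

The three assumptions below are those of [1].

### A. Games and the log-barrier

Player $i$ chooses $y_i$ to minimize $\mathcal J_i(y_i,y_{-i})$ subject to $y\in\Omega=\{y\in\mathbb R^m:g_\ell(y)\le0,\ \ell=1,\dots,p\}$. The pseudo-gradient is $F=\operatorname{col}(\nabla_i\mathcal J_i)$.

**Assumption 1.** Each $\mathcal J_i$ is convex and $C^1$ in $y_i$. The $g_\ell$ are convex and $C^2$, and either all are affine or one is strictly convex. The set $\Omega$ is compact and has a Slater point $y^\circ$.

**Assumption 2.** $F$ is Lipschitz, and it is either (a) strictly monotone, or (b) strongly monotone: $(y-y')^\top(F(y)-F(y'))\ge\mu\|y-y'\|^2$ for some $\mu>0$.

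The variational GNE is the unique $y^*\in\Omega$ with $(y-y^*)^\top F(y^*)\ge0$ on $\Omega$. By strict monotonicity,
$$D(y):=(y-y^*)^\top F(y)>0\qquad\text{for } y\in\Omega\setminus\{y^*\}.$$
Let $s_\ell=-g_\ell$ and $B=-\sum_\ell\log s_\ell$. Convexity of the $g_\ell$ gives, for $y\in\operatorname{int}\Omega$ and $\bar y\in\Omega$,
$$(\bar y-y)^\top\nabla B(y)\le\sum_{\ell=1}^p\Big(1-\frac{s_\ell(\bar y)}{s_\ell(y)}\Big)\le p.\tag{1}$$
For each $\sigma>0$, the equation $F(y)+\sigma\nabla B(y)=0$ has a unique solution $y_\sigma\in\operatorname{int}\Omega$ [1, Sec. III]. These solutions form the central path.

### B. Passive agents

The agents, written in stacked form, are
$$\dot x=f(x)+Gu,\qquad y=G^\top\nabla V(x).\tag{2}$$

**Assumption 3.** Each agent, and hence the stacked system, satisfies the following.

- (a) $f$ is Lipschitz.
- (b) If $f(\bar x)+G\bar u=0$, then $x\equiv\bar x$ is the only trajectory with input $\bar u$ whose output is identically $G^\top\nabla V(\bar x)$.
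- (c) $G$ has full column rank.
- (d) For each $\bar y$ there is a state $\Pi(\bar y)$ with $f(\Pi(\bar y))=0$ and output $\bar y$.
- (e) $V$ is $\alpha$-strongly convex, $\nabla V$ is $L$-Lipschitz, and $-f\circ(\nabla V)^{-1}$ is monotone.

Let $V^{\bar x}(x)=V(x)-V(\bar x)-\nabla V(\bar x)^\top(x-\bar x)$, so that $V^{\bar x}(x)\ge\frac\alpha2\|x-\bar x\|^2$. By (d) and (e), for each fixed $\bar y$,
$$\tfrac{d}{dt}V^{\Pi(\bar y)}(x)\le(y-\bar y)^\top u.\tag{3}$$
We call an agent *lossless* if $f=S\nabla V$ for a constant skew-symmetric matrix $S$. The monotonicity in (e) is then automatic.

## III. Problem Formulation

A *schedule* is a locally Lipschitz function $\rho:[0,\infty)\to(0,\infty)$ that tends to zero. We close the loop around (2) with
$$u=-F(y)-\rho(t)\nabla B(y).\tag{4}$$
A *solution* is a trajectory of (2), (4) with $y(0)\in\operatorname{int}\Omega$. Put $x^*=\Pi(y^*)$.

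**Definition 1.** A schedule is *action-exact* on a class of games if $y(t)\to y^*$ for every game in the class that satisfies Assumptions 1 and 2, all agents that satisfy Assumption 3, and every solution. It is *state-exact* if the same holds with $x(t)\to x^*$.

A state-exact schedule is action-exact. By (1) and (3), every solution obeys
$$\tfrac d{dt}V^{x^*}(x)\le-D(y)+p\rho(t).\tag{5}$$

**Lemma 1.** Under Assumptions 1–3, every solution exists and satisfies $y(t)\in\operatorname{int}\Omega$ for all $t\ge0$. Every bounded solution is uniformly continuous.

*Proof.* See Appendix A. ∎

**Remark 1.** For integrators, $V^{x^*}=\frac12\|y-y^*\|^2$. Outside any ball around $y^*$, the right side of (5) is eventually below a negative constant. Thus integrators converge under every schedule.

## IV. Convergence of the Actions

**Lemma 2.** Under Assumptions 1, 2(a) and 3, if $\int\rho<\infty$, then $y(t)\to y^*$ along every solution.

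*Proof.* By (5), $x$ is bounded and $D(y(t))$ is integrable. By Lemma 1, $D(y(t))$ is uniformly continuous, so it tends to zero by Barbalat's lemma. Since $\Omega$ is compact and $D$ vanishes there only at $y^*$, we get $y\to y^*$. ∎

For the converse, fix a schedule with $\int\rho=\infty$. We first build a game that moves one action back and forth with amplitudes that tend to zero but are not square-summable. We then show that an integrator with a switched storage function extracts unbounded work from this motion. Finally, we reproduce the switching inside a time-invariant lossless agent.

### A. The game

Let $b(s)=-\log(1-s^2)$. On $Q=(-1,1)^2$ put $B_0(\eta)=b(\eta_1)+b(\eta_2)$. Let $\eta^*=(0,1)$ and, for $k\ge1$,
$$r_k=\frac1{4\sqrt k},\qquad \eta^k=\begin{cases}(r_k,\,1-2^{-k}),&k\text{ odd},\\(0,\,1-2^{-k}),&k\text{ even}.\end{cases}$$
For a function $J$ on $\mathbb R^2$, consider
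$$\operatorname{col}(\dot v,\dot\eta_2)=-\nabla J(\eta)-\rho(t)\nabla B_0(\eta),\tag{6}$$
where the action $\eta_1$ is determined by a scalar state $v$.

**Lemma 3.** There are $J\in C^\infty(\mathbb R^2)$ and times $0=T_0<T_1<\cdots$ in $2\pi\mathbb Z$ with the following properties.

1. $\nabla J$ and $\nabla^2J$ vanish at $\eta^*$, and $0\prec\nabla^2J\preceq2I$ elsewhere.
2. For $k\ge1$, we have $T_k>T_{k-1}+6\pi$, and $\rho\le k^{-2}$ on $[T_k,\infty)$.
3. Let $U\in C^2(\mathbb R)$ satisfy $\frac12\le U''\le2$. If (6) holds on $[T_{k-1}+6\pi,T_k]$ with $\eta_1=U'(v)$ and $\eta\in Q$, then $\|\eta(T_k)-\eta^k\|\le2/k$.

*Proof.* See Appendix B. ∎

### B. A switched integrator

Fix a smooth nondecreasing function $\beta$ that rises from $0$ to $1$, with $\beta'$ supported in $(0,1)$. Let $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$. A sequence $(a_j)_{j\in\mathbb Z}$ in $\{0,1,2\}$ defines the smooth signal
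$$h(2\pi j+\theta)=(1-\beta(\theta-2))\,e_{a_j}+\beta(\theta-2)\,e_{a_{j+1}},\qquad 0\le\theta\le2\pi.\tag{7}$$

We use the following sequence. Set $a_j=0$ for $j\le0$. For $T_{k-1}<2\pi j\le T_k$, set $a_j=1$ if $k$ is odd and $a_j=0$ if $k$ is even. Then change $a_j$ to $2$ whenever $2\pi j=T_k+4\pi$ with
$$k\in\mathcal K:=\{2^{2^l}+1:l\ge1\}.$$
The signal $h$ is constant on each $[T_{k-1}+6\pi,T_k]$. Switches between the symbols $0$ and $1$ will collect energy. The rare visits to the symbol $2$ will spend some of it to displace the action.

Define
$$U(h,v)=\tfrac12v^2+\tfrac14\big[h_1(1-\cos v)+h_2\sin v\big].$$
For $h\in[0,1]^2$ we have $\frac12\le\partial_v^2U\le\frac32$. The work extracted by switching is
$$A(t)=-\frac14\int_0^t\big[(1-\cos v)\,\dot h_1+\sin v\;\dot h_2\big]\,dt'.\tag{8}$$

**Lemma 4.** The trajectory of (6) with $\eta_1=\partial_vU(h(t),v)$ and $v(0)=\eta_2(0)=0$ exists for all $t\ge0$, with $\eta(t)\in Q$. Along it, $A(t)\to+\infty$ and $\eta(t)$ has no limit.

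*Proof.* On a bounded time interval, each $\dot\eta_j$ is the sum of a bounded term and $-b'(\eta_j)$ times a factor bounded below by a positive constant. Hence $\eta$ stays in a compact subset of $Q$. Since $|v-\eta_1|\le\frac12$, the trajectory is global.

By Lemma 3, $\eta(T_k)=\eta^k+o(r_k)$. At $T_k$ we have $\eta_1=v+\frac14\sin v$ for odd $k$ and $\eta_1=v$ for even $k$. Therefore
$$v(T_k)=\tfrac45r_k+o(r_k)\quad(k\text{ odd}),\qquad v(T_k)=o(r_k)\quad(k\text{ even}).\tag{9}$$

We claim that $v$ changes by only $o(r_k)$ on $[T_k,T_k+2\pi]$. On this interval $h_2=0$, so $|\eta_1|\le\frac54|v|$. Put $Z=(v-v(T_k),\,\eta_2-\eta_2(T_k))$. As long as $\|Z\|\le r_k$, we have $\|\eta-\eta^*\|=O(r_k)$, and so $\nabla J(\eta)=o(r_k)$ by Lemma 3(1). Also $\rho\le k^{-2}=o(r_k^2)$. Thus, for large $k$,
$$|\dot v|\le o(r_k)+2\rho=o(r_k),\qquad \tfrac d{dt}\tfrac12Z_2^2\le o(r_k^2)+2\rho=o(r_k^2).$$
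The first bound uses $|b'|\le2$ on $[-\frac12,\frac12]$. The second uses (1) for the interval $[-1,1]$. It follows that $\|Z\|=o(r_k)$. For large $k$ the level $r_k$ is therefore never reached, and the claim holds.

For odd $k$, $h_1$ decreases from $1$ to $0$ on this interval. By (8) and (9), $A$ increases by
$$\tfrac18\big(\tfrac45r_k\big)^2(1+o(1))=\frac{1+o(1)}{200k}.$$
For even $k$, $h_1$ increases from $0$ to $1$, and $A$ decreases by $o(1/k)$. The only other changes of $A$ after $T_1$ occur during visits to the symbol $2$. Each visit changes $A$ by at most $\frac12$, and there are $O(\log\log k)$ visits before $T_{k+1}$. Hence $A(t)=(\frac1{400}+o(1))\log k$ on $[T_k,T_{k+1}]$.

Finally, suppose that $\eta$ converges. Its limit is $\lim\eta^k=\eta^*$, and (6) then gives $\dot v\to0$. Let $k\to\infty$ in $\mathcal K$. At time $T_k+2\pi$ we have $h=e_0$, so $v=\eta_1\to0$ there. Consequently $v(T_k+4\pi)\to0$. But $h(T_k+4\pi)=e_2$, so $\eta_1(T_k+4\pi)\to\frac14$. This is a contradiction. ∎

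### C. A lossless realization

The agent will contain two oscillators. One carries the sequence $(a_j)$ in its initial condition. The other serves as a clock and stores the work $A(t)$.

**Lemma 5.** There is a lossless agent with state in $\mathbb R^9$, output in $\mathbb R^5$ and $V\in C^\infty$ that satisfies Assumption 3. It has a trajectory with input $(\dot v,0)$, output $(\eta_1,0)$ and $\|x(t)\|\to\infty$, where $v$ and $\eta_1$ are as in Lemma 4.

*Proof.*

**Step 1: storing the sequence.** By contraction in $\ell^\infty(\mathbb Z)$, the equations
$$q_j=a_j+\tfrac1{20}(q_{j-1}+q_{j+1})$$
have a solution with $|q_j|\le\frac{20}9$, and hence $|q_j-a_j|\le\frac29$. Choose smooth maps $\Psi:\mathbb R\to\mathbb R$ and $\Lambda:\mathbb R\to[0,1]^2$ such that, for $a=0,1,2$,
$$\Psi'(q)=20(q-a)\quad\text{and}\quad\Lambda(q)=e_a\qquad\text{whenever }|q-a|\le\tfrac13.$$
Then $\Psi'(q_j)=q_{j-1}+q_{j+1}$.

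For $0\le\theta\le2\pi$ and $z\in\mathbb C$, let
$$H(\theta,z)=-\beta'(\theta)\Psi(\operatorname{Re}z)+\tfrac\pi4\beta'(\theta-1)|z|^2,$$
and extend $H$ periodically in $\theta$. Let $\Phi_\theta$ be its Hamiltonian flow from time $0$. The flow first subtracts $\mathrm i\Psi'(\operatorname{Re}z)$ and then multiplies by $\mathrm i$. For $2\le\theta\le2\pi$ it therefore maps $z_j:=q_j+\mathrm iq_{j-1}$ to $z_{j+1}$. Thus $z(2\pi j+\theta):=\Phi_\theta(z_j)$ is a bounded solution of $\dot z=\mathrm i\nabla_zH(t,z)$.

Define the readout
$$\hat h(\theta,z)=(1-\beta(\theta-2))\,\Lambda(\operatorname{Re}\Phi_\theta^{-1}(z))+\beta(\theta-2)\,\Lambda(\operatorname{Re}z).$$
It equals $\Lambda(\operatorname{Re}z)$ near $\theta=0$ and near $\theta=2\pi$, so its periodic extension is smooth. Since $\Lambda$ is constant near each $q_j$, comparison with (7) gives
$$\hat h=h(t),\qquad\nabla_z\hat h=0,\qquad\partial_\theta\hat h=\dot h(t)\qquad\text{at }(t,z(t)).\tag{10}$$
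Multiply $H$ and $\hat h$ by a smooth, compactly supported cutoff in $z$ that takes values in $[0,1]$ and equals $1$ near the closure of this orbit. We keep the same names. The orbit and (10) are unchanged.

**Step 2: a strongly convex storage function.** The state is $x=(v,\nu,\xi)$, with $v\in\mathbb R$, $\nu\in\mathbb R^4$ and $\xi=(\xi_1,\xi_2)\in\mathbb C^2$. For a positive integer $\omega$ and $\xi_1\ne0$, put
$$P=\tfrac12|\xi_1|^2,\qquad\theta=\arg\xi_1,\qquad z=e^{-\mathrm i\omega\theta}\xi_2.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$K(\theta,z,v)=H(\theta,z)+\tfrac14\big[\hat h_1(\theta,z)(1-\cos v)+\hat h_2(\theta,z)\sin v\big],$$
$$V_0=\tfrac12v^2+\tfrac12\|\nu\|^2+\tfrac12|\xi_1|^2+\tfrac\omega2|\xi_2|^2+\chi(|\xi_1|/R)\,K.$$

For fixed $\xi_1$, the variable $z$ is a rotation of $\xi_2$. The second derivatives of $\chi K$ in $(v,\xi_2)$ are therefore bounded independently of $\omega$ and $R$, and $|\partial_v^2(\chi K)|\le\frac12$. Choose $\omega$ so large that the $(v,\xi_2)$ block of $\nabla^2V_0$ is at least $\frac14I$. With $\omega$ fixed, every second derivative of $\chi K$ that involves $\xi_1$ is uniformly $O(1/R)$. For large $R$, the Hessian $\nabla^2V_0$ is thus bounded and at least $\frac18I$.

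In the region $|\xi_1|>2R$, the equation $\dot\xi=\mathrm i\nabla_\xi V_0$ gives
$$\dot\theta=1,\qquad\dot\xi_2=\mathrm i\omega\xi_2+\mathrm ie^{\mathrm i\omega\theta}\nabla_zK,\qquad\dot P=-\partial_\theta K+\omega\langle\nabla_zK,\mathrm iz\rangle.$$
Here $\partial_\theta$ is taken at fixed $z$, and $\langle\cdot,\cdot\rangle$ is the real inner product. Equivalently,
$$\dot\theta=1,\qquad\dot z=\mathrm i\nabla_zK,\qquad\tfrac d{dt}\big(P+\tfrac\omega2|z|^2\big)=-\partial_\theta K.\tag{11}$$

At $(t,z(t),v(t))$, equations (8) and (10) give $\nabla_zK=\nabla_zH$ and $\partial_\theta K=\partial_\theta H-\dot A$. Also $\frac d{dt}H(t,z(t))=\partial_\theta H$. Hence (11) is solved by $\theta=t$, $z=z(t)$ and
$$P(t)=P_0+A(t)-\tfrac\omega2|z(t)|^2-H(t,z(t)).$$
By Lemma 4, $P(t)\to\infty$, and we can choose $P_0$ so that $P(t)>2R^2$ for all $t\ge0$. Let $\xi(t)$ be the resulting curve. Since it tends to infinity, its image $\Gamma=\{\xi(t):t\ge0\}$ is closed. It does not contain the origin.

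**Step 3: the agent.** Choose a smooth function $\gamma\ge0$ on $\mathbb C^2=\mathbb R^4$ whose zero set is exactly $\Gamma$. To obtain one, write the complement of $\Gamma$ as a countable union of open balls and sum their bump functions with rapidly decreasing coefficients. The coefficients can be chosen to make the global $C^2$ norm of $\gamma(\xi)\xi$ as small as we wish. Writing $\xi^{(1)},\dots,\xi^{(4)}$ for the real coordinates of $\xi$, we may therefore arrange that
$$V=V_0+\gamma(\xi)\sum_{l=1}^4\xi^{(l)}\arctan\nu_l$$
has a bounded Hessian that is at least $\frac1{16}I$. The agent is
$$\operatorname{col}(\dot v,\dot\nu)=u,\qquad\dot\xi=\mathrm i\nabla_\xi V,\qquad y=\operatorname{col}(\partial_vV,\nabla_\nu V).$$
It is lossless and satisfies Assumption 3(a), (c) and (e). It satisfies (d) with $\Pi(\bar y)=(\nabla V)^{-1}(\bar y,0)$.

Both $\gamma$ and $\nabla\gamma$ vanish on $\Gamma$, so $\nabla V=\nabla V_0$ whenever $\xi\in\Gamma$. Thus $(v(t),0,\xi(t))$ is a trajectory with input $(\dot v,0)$. By (10), its output is $(\eta_1,0)$.

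**Step 4: observability.** Every equilibrium has $\bar u=0$. Consider any trajectory with $u\equiv0$ and constant output $\bar y$. Along it, $v$, $\nu$ and $V$ are constant. Since
$$\partial_{\nu_l}V=\nu_l+\frac{\gamma(\xi)\xi^{(l)}}{1+\nu_l^2},$$
the vector $\gamma(\xi)\xi$ is also constant.

If this vector is nonzero, then $\xi$ stays on a line. The strictly convex function $V(v,\nu,\cdot)$ takes each value at most twice on that line, so $\xi$ is constant.

If the vector is zero, then by continuity either $\xi\equiv0$ or $\xi$ stays in $\Gamma$. In the second case, (10) and (11) give $\dot\theta=1$ and $\dot z=\mathrm i\nabla_zH$. By uniqueness, $(\theta,z)$ follows a tail of the orbit from Step 1. Every tail of $(a_j)$ contains all three symbols. The first output therefore takes the values $v$, $v+\frac14\sin v$ and $v+\frac14\cos v$. These cannot all be equal, so this case does not occur.

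The state is thus constant, which forces $\nabla V(x)=(\bar y,0)$ and $x=\Pi(\bar y)$. This proves Assumption 3(b). ∎

**Theorem 1.** A schedule is action-exact on strictly monotone games if and only if $\int\rho<\infty$.

Moreover, for each schedule with $\int\rho=\infty$, there are a two-player game on $[-1,1]^6$ with a common $C^\infty$ strictly convex cost and $C^\infty$ lossless agents with the following properties. Assumptions 1, 2(a) and 3 hold, and along some solution $\|x(t)\|\to\infty$ and $y(t)$ has no limit.

*Proof.* Sufficiency is Lemma 2. Suppose that $\int\rho=\infty$. Let player 1 be the agent of Lemma 5, with action $(\eta_1,\tilde y)\in\mathbb R\times\mathbb R^4$. Let player 2 be a scalar integrator with action $\eta_2$. Give both players the cost $J(\eta)+\frac12\|\tilde y\|^2$, and describe the cube by its twelve affine inequalities. Lemma 3(1) gives Assumptions 1 and 2(a).

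At $\tilde y=0$, the $\tilde y$-components of (4) vanish, and the other two components are the right side of (6). The trajectories of Lemmas 4 and 5 therefore form a solution with the stated properties. ∎

**Remark 2.** For every constant weight, this same system has an asymptotically stable equilibrium by [1, Thm. 1]. The example depends on the schedule, and its initial state is specially chosen. We make no claim about typical initial states.

## V. Convergence of the States

Theorem 1 leaves only the integrable schedules. These fail on the flexible robot of [1, Sec. VIII] with unit masses, a linear spring and no damper:
$$\dot x^1=x^2-x^3,\qquad\dot x^2=-x^1+u,\qquad\dot x^3=x^1,\qquad y=x^2.\tag{12}$$
Superscripts denote components here. This agent is lossless, with $V=\frac12\|x\|^2$ and $\Pi(\bar y)=(0,\bar y,\bar y)$. All its equilibria have $\bar u=0$. If $u\equiv0$ and $y\equiv\bar y$, then $x^1\equiv0$ and $x^3\equiv\bar y$. Hence Assumption 3 holds.

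**Lemma 6.** Let $\int\rho<\infty$ and $\lambda=4+4\int\rho$. Give the agent (12) the cost $\frac12(y-1-\lambda)^2$ and the constraints $-1\le y\le1$. For a nonempty open set of initial states, $\|x(t)-x^*\|\ge\frac12$ for all $t\ge0$.

*Proof.* Here $y^*=1$, $p=2$ and $D(y)\ge\lambda(1-y)$. The variable $\zeta=(x^3-1)+\mathrm ix^1$ satisfies
$$\dot\zeta=-\mathrm i\zeta+\mathrm i(y-1).$$
Take any initial state with $|y(0)|<1$, $|\zeta(0)|>1$ and $\|x(0)-x^*\|<2$. By (5),
$$\lambda\int_0^\infty(1-y)\,dt\le2+2\int\rho=\frac\lambda2.$$
Therefore $\|x(t)-x^*\|\ge|\zeta(t)|\ge|\zeta(0)|-\int_0^\infty(1-y)\,dt\ge\frac12$. ∎

Next we show that strong monotonicity excludes the mechanism of Section IV.

**Lemma 7.** Let Assumptions 1, 2(b) and 3 hold.

1. The map $\bar y\mapsto\nabla V(\Pi(\bar y))$ is affine.
2. $y_\sigma\to y^*$ as $\sigma\to0$, and the multipliers $\sigma/s_\ell(y_\sigma)$ are bounded for bounded $\sigma$.
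3. For $\sigma,\sigma'>0$ and $y\in\operatorname{int}\Omega$, with $\kappa_\ell=s_\ell(y_\sigma)/s_\ell(y)$,
$$(y-y_\sigma)^\top\big(F(y)+\sigma'\nabla B(y)\big)\ge\mu\|y-y_\sigma\|^2+\sum_\ell\big[\sigma'(\kappa_\ell-1)+\sigma(\kappa_\ell^{-1}-1)\big].\tag{13}$$
4. $\|y_{\sigma'}-y_\sigma\|\le\sqrt{p/\mu}\;|\sqrt{\sigma'}-\sqrt\sigma|$.

*Proof.* See Appendix C. ∎

**Theorem 2.** A nonincreasing schedule is state-exact on strongly monotone games if and only if $\int\rho=\infty$.

*Proof.* Necessity is Lemma 6. Suppose that $\int\rho=\infty$, and put
$$\bar y(t)=y_{\rho(t)},\qquad\bar x=\Pi(\bar y),\qquad\bar w=\nabla V(\bar x),\qquad E(t)=V^{\bar x(t)}(x(t)).$$
By Lemma 7(1) and (4), these functions are locally Lipschitz. Since $\rho$ is nonincreasing, $\|\dot{\bar w}\|$ is integrable. For almost all $t$,
$$\dot E=(\nabla V(x)-\bar w)^\top\dot x-\dot{\bar w}^\top(x-\bar x).$$
Let $\kappa_\ell=s_\ell(\bar y)/s_\ell(y)$ and
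$$\Delta=\|y-\bar y\|^2+\sum_\ell\frac{(\kappa_\ell-1)^2}{\kappa_\ell}.$$
Apply (3), and then (13) with $\sigma=\sigma'=\rho(t)$. With $c=\min\{1,\mu/\rho(0)\}$, we obtain
$$\dot E\le-c\rho\Delta+C\|\dot{\bar w}\|(1+E).$$
By Grönwall's inequality, $E$ is bounded, and so is $x$. The last term is then integrable. Hence $E$ has a limit and $\int\rho\Delta<\infty$.

For each integer $j\ge1$ there is $t_j\ge j$ with $\int_{t_j}^{t_j+j}\Delta\,dt\le1/j$. Otherwise, monotonicity of $\rho$ would give $\int\rho\Delta\ge j^{-1}\sum_{l\ge2}\rho(lj)=\infty$.

The input is small on these intervals. Indeed, since $F(\bar y)+\rho\nabla B(\bar y)=0$,
$$u=F(\bar y)-F(y)-\sum_\ell\frac{\rho}{s_\ell(\bar y)}\big(\kappa_\ell\nabla g_\ell(y)-\nabla g_\ell(\bar y)\big).$$
From $(\kappa_\ell-1)^2\le\Delta(1+|\kappa_\ell-1|)$ we get $|\kappa_\ell-1|\le\Delta+\sqrt\Delta$. Lemma 7(2) now gives $\|u\|\le C(\Delta+\sqrt\Delta)$. On every bounded interval, therefore, $u(t_j+\cdot)\to0$ in $L^1$ and $y(t_j+\cdot)\to y^*$ in $L^2$.

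By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence of $x(t_j+\cdot)$ converges locally uniformly on $[0,\infty)$. Its limit solves $\dot x=f(x)$ and has output $y^*$. By Assumption 3(b), the limit is the constant $x^*$. Thus $E(t_j)\to0$ along the subsequence. Since $E$ has a limit, $E\to0$. As $\bar x\to x^*$, we conclude that $x\to x^*$. ∎

Theorem 2 also limits the rate of convergence.

**Corollary 1.** Let a nonincreasing schedule be state-exact on strongly monotone games. Let Assumptions 1, 2(b) and 3 hold, with $y^*\in\partial\Omega$. Then every solution satisfies $\int_0^\infty\|y-y^*\|\,dt=\infty$. In particular, the error is not $O(t^{-1-\delta})$ for any $\delta>0$.

*Proof.* By (1) and (3) at the Slater point,
$$\tfrac d{dt}V^{\Pi(y^\circ)}(x)\le C-\rho\sum_\ell\frac{s_\ell(y^\circ)}{s_\ell(y)}.$$
Since $x$ is bounded, $\int_t^{t+1}\rho/s_\ell(y)\le C$ uniformly in $t$. Jensen's inequality gives $\int_t^{t+1}s_\ell(y)\ge\rho(t+1)/C$. For a constraint that is active at $y^*$, we have $s_\ell(y)\le C\|y-y^*\|$. Sum over integer $t$ and use $\int\rho=\infty$, which holds by Theorem 2. ∎

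The two counterexamples together cover all schedules.

**Theorem 3.** No schedule is state-exact on strictly monotone games. This remains true if the games are restricted to smooth strictly convex common costs on cubes and the agents to smooth lossless ones.

*Proof.* If $\int\rho=\infty$, apply Theorem 1. If $\int\rho<\infty$, apply Lemma 6. Neither result requires $\rho$ to be monotone. ∎

## VI. Conclusions

Under the hypotheses of [1, Thm. 1], no preset vanishing weight makes the feedback (4) drive every admissible system to its exact equilibrium state. Two weaker guarantees are available, and they need opposite schedules. Integrable weights give convergence of the actions in all strictly monotone games. Nonincreasing, nonintegrable weights give convergence of the states in all strongly monotone games.

These limits concern the feedback (4). They do not exclude controllers with memory, a time-varying gain on $F$, or a weight adapted to the system or to measurements. We also leave open whether the divergence in Theorem 1 can occur for a set of initial states of positive measure.

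## Appendix

### A. Proof of Lemma 1

The vector field is locally Lipschitz on the open set of states whose output lies in $\operatorname{int}\Omega$. Consider a solution on a bounded interval $[0,T)$. By (5), $x$ is bounded there, and so is $d=f(x)-GF(y)$.

The function $w=\nabla V(x)$ is locally Lipschitz in time. Almost everywhere it satisfies $\dot w^\top\dot x\ge\alpha\|\dot x\|^2$ and $\|\dot w\|\le L\|\dot x\|$. Since $\rho G\nabla B(y)=d-\dot x$,
$$\rho\,\tfrac d{dt}B(y)=(d-\dot x)^\top\dot w\le L\|d\|\|\dot x\|-\alpha\|\dot x\|^2\le\frac{L^2\|d\|^2}{4\alpha}.$$
As $\min_{[0,T]}\rho>0$, the value $B(y)$ is bounded above. Hence $y$ stays in a compact subset of $\operatorname{int}\Omega$, and the solution extends past $T$.

If $x$ is bounded on $[0,\infty)$, then (1) gives, for $t\ge t_0$,
$$\tfrac d{dt}V^{x(t_0)}(x)\le(w-w(t_0))^\top d+p\rho\le C,$$
with $C$ independent of $t_0$. Thus $\frac\alpha2\|x(t)-x(t_0)\|^2\le C(t-t_0)$. ∎

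### B. Proof of Lemma 3

**Building blocks.** We have $b'(s)=2s/(1-s^2)$ and $b''\ge2$. For $j>k$,
$$\nabla B_0(\eta^k)^\top(\eta^j-\eta^k)\ge-\frac{2r_k^2}{1-r_k^2}+b'(1-2^{-k})\,2^{-k-1}\ge-\frac2{15}+\frac13>0.\tag{14}$$
Let $n_k=\nabla B_0(\eta^k)/\|\nabla B_0(\eta^k)\|$ and $\delta_k=\sup_{j\ge k}\|\eta^j-\eta^*\|$. Then $0<\delta_k\le1$ and $\delta_k\to0$.

Take a smooth function $\psi$ that vanishes on $(-\infty,0]$ and has $0<\psi''\le1$ on $(0,\infty)$. Define
$$\varphi_k(\eta)=\psi\big(n_k^\top(\eta^k-\eta)\big)+\psi\big(\|\eta-\eta^*\|-\delta_k\big).$$
This function is smooth and nonnegative, and $0\preceq\nabla^2\varphi_k\preceq2I$. Its Hessian is positive definite where $\|\eta-\eta^*\|>\delta_k$. By (14), $\varphi_k(\eta^j)=0$ for $j\ge k$, and $\varphi_k$ vanishes at $\eta^*$ together with all its derivatives. It follows that $\varphi_k(\eta^j)\le\|\eta^j-\eta^*\|^2\le1$ for all $j$.

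**Coefficients and times.** We set $J=\sum_kc_k\varphi_k$ and choose $c_k$ and $T_k$ recursively. Given $T_0,\dots,T_{k-1}$, take $0<c_k\le2^{-k}$ so small that both of the following hold:

- $c_k\varphi_k$ and its derivatives up to order $k$ are at most $2^{-k}$ on the ball of radius $k$;
- $c_k\le2^{-k}(2j^2)^{-1}\min_{[0,T_j]}\rho$ for $1\le j<k$.

Next take $S_k\ge T_{k-1}+6\pi$ such that, for all $t\ge S_k$, we have $\rho(t)\le k^{-2}$ and
$$c_k\psi(\tau)-\rho(t)\|\nabla B_0(\eta^k)\|\,\tau\ge-\frac{\rho(t)}{2k^2}\qquad\text{for all }\tau\le3.\tag{15}$$
This is possible. Inequality (15) is automatic when $\tau\le(2k^2\|\nabla B_0(\eta^k)\|)^{-1}$. For the remaining $\tau$, the term $c_k\psi(\tau)$ has a positive lower bound, while $\rho\to0$.

Finally, use $\int\rho=\infty$ to choose $T_k>S_k$ in $2\pi\mathbb Z$ with
$$8\exp\Big(-2\int_{S_k}^{T_k}\rho\,dt\Big)\le\frac1{2k^2}.\tag{16}$$
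The series for $J$ converges locally uniformly with all its derivatives, and properties 1 and 2 follow.

**Tracking.** Let $t\in[S_k,T_k]$, $\eta\in Q$ and $\tau=n_k^\top(\eta^k-\eta)\le3$. We have $J(\eta^k)\le\sum_{j>k}c_j\le\rho(t)/(2k^2)$. Convexity of $J$ and the bound $b''\ge2$ give
$$(\eta-\eta^k)^\top\nabla J(\eta)\ge J(\eta)-J(\eta^k)\ge c_k\psi(\tau)-\frac{\rho}{2k^2},$$
$$(\eta-\eta^k)^\top\nabla B_0(\eta)\ge2\|\eta-\eta^k\|^2-\|\nabla B_0(\eta^k)\|\,\tau.$$

Let $\bar v$ solve $U'(\bar v)=\eta_1^k$, and put
$$W=U(v)-U(\bar v)-U'(\bar v)(v-\bar v)+\tfrac12(\eta_2-\eta_2^k)^2.$$
Since $\frac12\le U''\le2$, we have $\frac14\|\eta-\eta^k\|^2\le W\le\|\eta-\eta^k\|^2\le8$. By the two inequalities above and (15),
$$\dot W=-(\eta-\eta^k)^\top(\nabla J+\rho\nabla B_0)\le-\rho\,(2W-k^{-2}).$$
By (16), $W(T_k)\le k^{-2}$. This gives property 3. ∎

### C. Proof of Lemma 7

1. The map $-f\circ(\nabla V)^{-1}$ is continuous, monotone and everywhere defined. It is therefore maximal monotone, and its zero set is convex. The matrix $G^\top$ maps this set onto $\mathbb R^m$ by Assumption 3(d), and injectively by Assumption 3(b). The inverse map is $\bar y\mapsto\nabla V(\Pi(\bar y))$. It has a convex graph, so it is affine.

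2. By (1), $D(y_\sigma)\le p\sigma$, so $y_\sigma\to y^*$. Applying (1) with $\bar y=y^\circ$ gives
$$\sum_\ell s_\ell(y^\circ)\frac{\sigma}{s_\ell(y_\sigma)}\le p\sigma+F(y_\sigma)^\top(y^\circ-y_\sigma),$$
which bounds the multipliers.

3. Subtract $F(y_\sigma)+\sigma\nabla B(y_\sigma)=0$ inside the left side of (13). Then use strong monotonicity, and apply (1) to the pairs $(y,y_\sigma)$ and $(y_\sigma,y)$.

4. Put $y=y_{\sigma'}$ in (13). The left side is zero, and each summand is at least $-(\sqrt{\sigma'}-\sqrt\sigma)^2$. ∎
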